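\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\own}{\mathrm{own}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}
\title{A Bi-Criteria PTAS for Scheduling with Memory Constraints on Many Machines of Few Types and Graphs with Bounded Clique-width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling with Memory Constraints on Many Machines}
\institute{}
\maketitle

\begin{abstract}
We consider makespan minimization when every machine has a limited memory, in which it must store the data of its jobs and of their neighbors in a graph $G$. Angel, Morais and Regnault approximated the makespan within $1+\eps$, while exceeding the capacities by a factor at most $1+\eps$, when the number of machines and the tree-width of $G$ are both constant. We obtain this guarantee in polynomial time, for every fixed $\eps$, when the number of machines is part of the input, the machines are of a constant number of types, and $G$ has bounded clique-width. The restriction on types cannot be dropped: with arbitrary capacities no such scheme exists for tree-width two, unless P${}={}$NP. For a constant number of machines we give a fully polynomial scheme on graphs of bounded clique-width, with an exponent independent of the width, and a polynomial scheme on planar graphs. Unless P${}={}$NP, the planar scheme does not extend to arbitrarily many machines, even of a single type.
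\end{abstract}

\section{Introduction}
This paper is about the problem $P|G,mem|C_{max}$, which models the distribution of a numerical simulation over a parallel computer~\cite{ACLMR,AMR}. A job updates one cell of a mesh, and to do so it reads the data of the nearby cells. A processor must therefore store more cells than it updates. A large computer has a great many processors but few different kinds of them, and this is the situation that we address.

An instance consists of a set $J$ of $n$ jobs, a \emph{neighborhood graph} $G=(J,E)$, and $k$ machines with capacities $M_1,\dots,M_k\in\mathbb N$. Job $j$ has a processing time $p_j\in\mathbb N$ and a memory weight $m_j\in\mathbb N$. For $A\subseteq J$, let $p(A)$ and $m(A)$ be the corresponding sums, and let $N[A]$ consist of $A$ and all its neighbors. A \emph{schedule} is a partition $(J_1,\dots,J_k)$ of $J$, with empty parts allowed. It is \emph{feasible} if $m(N[J_l])\le M_l$ for all $l$. We look for a feasible schedule whose makespan $\max_l p(J_l)$ has the minimum value $C^*$. Our algorithms also allow $p_j$ to depend on the machine. Two machines have the same \emph{type} if their capacities and all their processing times agree.

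Feasibility alone is NP-hard for two machines and no edges, since it contains \textsc{Partition}. The capacities are therefore relaxed. On every instance with a feasible schedule, an \emph{$(\alpha,\alpha')$-approximation} finds in polynomial time a schedule of makespan at most $\alpha C^*$ with $m(N[J_l])\le\alpha' M_l$ for all $l$. A \emph{bi-PTAS} provides a $(1+\eps,1+\eps)$-approximation for each fixed $\eps>0$. It is a \emph{bi-FPTAS} if its running time is polynomial in $1/\eps$ as well as in the input length $|I|$.

\subsection{Related problems}
For constant $k$, Angel et al.~\cite{ACLMR} gave a bi-criteria scheme parameterized by the path-width of $G$. Angel, Morais and Regnault~\cite{AMR} then gave a bi-FPTAS for constant $k$ and bounded tree-width, in which the exponent of $n$ grows with $k\cdot tw(G)$. To our knowledge this is the best previous result. They asked about clique-width and, with planar graphs in mind, about local tree-width.

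When $G$ has no edges, the problem amounts to vector scheduling in two dimensions. Approximation schemes for arbitrarily many machines are known in this case, for one type~\cite{CK} and for a constant number of types~\cite{BW,JM}. Costs shared between jobs appear in scheduling with setup classes~\cite{JKMR} and in the colocation of virtual machines with common memory pages~\cite{SSS}. Jansen, Maack and Solis-Oba~\cite{JMS} use tree-width and rank-width in scheduling, for graphs that describe assignment restrictions. Feldmann and Foschini~\cite{FF} partition a tree into arbitrarily many nearly balanced parts with a dynamic program that counts components by their rounded sizes.

\subsection{Main Contribution}
Our main result, Theorem~\ref{th:main}, is a bi-PTAS for an arbitrary number of machines of a constant number of types, on graphs of bounded clique-width. This class contains the graphs of bounded tree-width as well as many dense graphs. The table shows this result together with its complements. Negative entries assume P${}\ne{}$NP.

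\begin{center}
\small
\begin{tabular}{l|c|c|c}
 & constant $k$ & any $k$, few types & any $k$, any capacities\\ \hline
bounded tree-width & bi-FPTAS \cite{AMR} & bi-PTAS (Th.~\ref{th:main}) & no bi-PTAS (Th.~\ref{th:cap})\\
bounded clique-width & bi-FPTAS (Th.~\ref{th:fixed}) & bi-PTAS (Th.~\ref{th:main}) & no bi-PTAS (Th.~\ref{th:cap})\\
planar & bi-PTAS (Cor.~\ref{cor:planar}) & no bi-PTAS (Th.~\ref{th:planar}) & no bi-PTAS (Th.~\ref{th:planar})
\end{tabular}
\end{center}

Theorem~\ref{th:fixed} contains the theorem of~\cite{AMR} and removes the width from the exponent. Theorem~\ref{th:main} cannot be strengthened to a bi-FPTAS unless P${}={}$NP, because $P||C_{max}$ is strongly NP-hard~\cite{GJ}.

With many machines, a dynamic program cannot store every load accurately. It can count the machines with each coarsely rounded load, as in~\cite{FF}, but a machine may receive small amounts of work at many nodes of the decomposition, and the rounding errors then accumulate. We prove that some near-optimal schedule avoids this difficulty. In it, each machine receives a constant number of \emph{bundles} of jobs, and at each node only a constant number of bundles, over all machines, are unfinished. The reason is that data stored by many machines can be copied once more at a small cost to each of them, whereas data stored by few machines concern few bundles.

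We also use several standard tools: dual approximation~\cite{HS}, trimming of the state space~\cite{IK}, the rounding argument of Beck and Fiala~\cite{BF}, and Baker's layering~\cite{Baker}.

\subsection{Outline of the Paper}
Section~\ref{sec:def} sets up the decomposition and the scaling of the weights. Section~\ref{sec:exact} treats a constant number of machines. Section~\ref{sec:struct} proves that bundles exist, and Section~\ref{sec:trim} derives the main theorem from this. The lower bounds are in Section~\ref{sec:hard}, and Section~\ref{sec:concl} lists open questions.

\section{Definitions}\label{sec:def}

\subsubsection*{Decompositions.}
A \emph{decomposition} of $G$ is a rooted tree $T$ whose leaves are the jobs and whose internal nodes have two children. We write $T_v$ for the subtree rooted at $v$ and $V_v$ for its set of leaves. Every node counts as its own ancestor. Two jobs of $V_v$ are in the same \emph{class of $v$} if they have the same neighbors outside $V_v$. Each class of $v$ lies within a class of the parent of $v$, and the root has one class. The \emph{width} $w$ of $T$ is the largest number of classes of a node.

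If $G$ has clique-width at most $q$, a rank-decomposition of width at most $3q+1$ can be found in time $f(q)n^{O(1)}$~\cite{OS}. Rooting it gives a decomposition with $w\le2^{3q+1}$. This is all that we use about clique-width, and we fix such a $T$. Graphs of tree-width $t\ge1$ have clique-width at most $3\cdot2^{t-1}$~\cite{CR}.

The \emph{labels} of a set $A\subseteq V_v$ are the classes of $v$ that it meets. They determine $N[A]\setminus V_v$. If $A$ is disjoint from $V_v$, then $N[A]\cap V_v$ is a union of classes of $v$. A set $A\subseteq J$ \emph{crosses} $v$ if it meets both $V_v$ and $J\setminus V_v$. The \emph{interface} of $A\subseteq J$ at $v$ is
\[
\Gamma_v(A)=\bigl(N[A\cap V_v]\setminus V_v\bigr)\cup\bigl(N[A\setminus V_v]\cap V_v\bigr)\subseteq N[A].
\]
For a given $v$ there are at most $4^w$ interfaces. The set $\Gamma_v(A)$ is covered by the neighborhoods of at most $2w$ jobs of $A$, at most two for each class. Moreover,
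\begin{equation}\label{eq:interface}
N[A\cap V_v]\cap N[A\setminus V_v]\subseteq\Gamma_v(A).
\end{equation}

\subsubsection*{Blocks.}
Given weights $m$ and $\delta>0$, visit the nodes bottom-up. At a node $v$, consider each class in turn. If those of its jobs that are not yet in a block have total weight at least $\delta$, they become a \emph{$\delta$-block} with \emph{home} $v$. Let $Y_v\subseteq V_v$ be the union of the blocks with home in $T_v$. The construction gives the following properties.
\begin{description}
\item[(B1)] Blocks are disjoint and have weight at least $\delta$. A block with home in $T_v$ lies within one class of $v$.
\item[(B2)] We have $m(V_v\setminus Y_v)<w\delta$, and at most $w$ blocks meet $V_v\setminus Y_v$.
\item[(B3)] If $N[j]$ meets a block whose home is not an ancestor of $j$, then $N[j]$ contains that block.
\end{description}

\subsubsection*{Scaling.}
We assume that $1/\eps\ge2$ is an integer. Let $C\in\mathbb N$ be a guess for the makespan. For a machine of capacity $M$, replace $p_j$ by $\min(3,p_j/C)$ and $m_j$ by $\min(3,m_j/M)$, and round both down to multiples of $\eps/n$. Here $0/0=0$, and $x/0=\infty$ for $x>0$. The scaled weights depend only on the type of the machine, and we still denote them by $p$ and $m$. The \emph{load} of a set $A$ on the machine is $\max\{p(A),m(N[A])\}$.

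A \emph{test} is an algorithm that either fails or returns a schedule with all loads at most $1+2\eps$, and that does not fail if some schedule has all loads at most $1$. A test succeeds for every $C\ge C^*$. Its output uses no weight truncated to $3$, so in the original units it has makespan at most $(1+3\eps)C$ and memory at most $(1+3\eps)M_l$ on machine $l$. Binary search finds a value $C$ for which the test succeeds and such that either $C=0$ or the test fails for $C-1$. Then $C\le C^*$. Up to dividing $\eps$ by $3$, it is thus enough to design a test.

\section{An Exact Dynamic Program for Few Machines}\label{sec:exact}
We first solve the scaled problem exactly. Take a node $v$, a partition $(A_1,\dots,A_k)$ of $V_v$, and for each machine $l$ a union $U_l$ of classes of $v$. The set $U_l$ stands for the data requested by jobs outside $V_v$. These choices define the \emph{state} $(O_l,U_l,x_l,z_l)_{l\le k}$, where
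\[
O_l=N[A_l]\setminus V_v,\qquad x_l=p(A_l),\qquad z_l=m\bigl((N[A_l]\cap V_v)\cup U_l\bigr).
\]
We compute all states with $x_l,z_l\le1$ for every $l$, and store one partition for each.

\smallskip\noindent\textbf{Leaf.} We try every machine for the job and every choice of the sets $U_l$.

\smallskip\noindent\textbf{Internal node.} Let $v$ have children $v_1,v_2$. For each choice of the sets $U_l$, we take all pairs of states of $v_1$ and $v_2$, written with superscripts, such that for all $l$
\[
U_l^1=(U_l\cup O_l^2)\cap V_{v_1}\quad\text{and}\quad U_l^2=(U_l\cup O_l^1)\cap V_{v_2}.
\]
We then set $O_l=(O_l^1\cup O_l^2)\setminus V_v$, $x_l=x_l^1+x_l^2$ and $z_l=z_l^1+z_l^2$.

\begin{theorem}\label{th:fixed}
For $k$ machines, possibly unrelated, and clique-width at most $q$, a $(1+\eps,1+\eps)$-approximate schedule can be found in time $f(k,q)\,(n/\eps)^{O(k)}|I|^{O(1)}$.
\end{theorem}
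\begin{proof}
The sets $U_l^i$ prescribed above are unions of classes of $v_i$. For $A_l=A_l^1\cup A_l^2$, the set $(N[A_l]\cap V_v)\cup U_l$ is the disjoint union of the two sets $(N[A_l^i]\cap V_{v_i})\cup U_l^i$. By induction, the algorithm generates exactly the required states. The root states with all $U_l$ empty describe the schedules with loads at most $1$, so we have a test. A node has at most $(4^w(n/\eps+1)^2)^k$ states, which gives the running time.\qed
\end{proof}

\begin{corollary}\label{cor:planar}
For constant $k$ there is a bi-PTAS on planar graphs.
\end{corollary}
\begin{proof}
We work with the original weights and follow Baker~\cite{Baker}. Any $r$ consecutive breadth-first layers of a planar graph induce a subgraph of tree-width $O(r)$~\cite{Bod}. Let $r=2k/\eps$. For each of the $r$ possible offsets, cut the sequence of layers into strips of $r$ layers, and build a new instance as follows. The original jobs keep their processing times, get weight $0$ and lose their edges. For each $y\in J$ and each strip $S$ meeting $N[y]$, add a job $(y,S)$ of time $0$ and weight $m_y$, adjacent to the jobs of $N[y]\cap S$. The capacities become $(1+\eps)M_l$.

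The new graph is a disjoint union of one part per strip. The part of $S$ has tree-width $O(r)$, as one sees by adding $(y,S)$ to every bag containing $y$ in a tree decomposition of $G[N[S]]$. Restricting a schedule of the new instance to $J$ increases neither its makespan nor its memory.

Conversely, take an optimal schedule and place each new job with one of its neighbors. Machine $l$ pays at most twice for each $y\in N[J_l]$. It pays twice only if $y$ is in the first or last layer of a strip, next to another strip, which happens for at most two offsets. Summed over the machines with $M_l>0$, the extra memory divided by $M_l$ therefore averages at most $2k/r=\eps$ over the offsets. Machines with $M_l=0$ pay nothing. So some new instance has a feasible schedule of makespan $C^*$. We apply Theorem~\ref{th:fixed} to all $r$ instances and keep the output of least makespan. This is a $(1+\eps,(1+\eps)^2)$-approximation.\qed
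\end{proof}

\section{Schedules with Few Unfinished Bundles}\label{sec:struct}
In this section all machines have the same type, so there is one pair of scaled weights $p,m$. We prove the following statement. The algorithm needs only the existence of the bundles.

\begin{proposition}\label{prop:struct}
There are integers $R$ and $Q$, computable from $w$ and $\eps$, with the following property. Let $J_1,\dots,J_k\subseteq J$ be disjoint sets of load at most $1$. Their union can be partitioned into sets $J_1',\dots,J_k'$ of load at most $1+\eps$, and each $J_l'$ into at most $R$ sets called bundles, so that each node of $T$ is crossed by at most $Q$ bundles in total.
\end{proposition}

Let $\gamma=\eps/25$ and $\delta=\gamma^2/(24w^2)$, and build the $\delta$-blocks.

\subsection{Groups of Similar Jobs}
\begin{lemma}\label{lem:groups}
There is an integer $c$, computable from $w$ and $\delta$, such that the jobs $j$ with $m(N[j])\le1$ can be partitioned into groups, each group $g$ having a base $B_g\subseteq J$, with the following properties.
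\begin{description}
\item[(G1)] For $j\in g$ we have $B_g\subseteq N[j]$ and $m(N[j]\setminus B_g)\le5w\delta$.
\item[(G2)] For $j\in g$, every block meeting $N[j]\setminus B_g$ has its home at an ancestor of $j$.
\item[(G3)] A set $A$ with $m(N[A])\le1$ meets at most $c$ groups.
\item[(G4)] Each node is crossed by at most $c$ groups.
\end{description}
\end{lemma}
\begin{proof}
Let $\zeta=2w\delta$. Let $W_j$ be the union of the blocks contained in $N[j]$, and put $E_j=N[j]\setminus W_j$ and $h_j=\lfloor m(E_j)/\zeta\rfloor$. If $h_j=0$, the \emph{anchor} $u_j$ is the root. Otherwise it is the lowest ancestor $u$ of $j$ with $m(E_j\setminus V_u)\le(h_j-1)\zeta$. A group consists of the jobs that agree on $W_j$, $h_j$, $u_j$ and their class at $u_j$. Its base is $W_j\cup(N[j]\setminus V_{u_j})$. Thus $N[j]\setminus B_g=E_j\cap V_{u_j}$, and (G2) follows from (B3).

We check (G1). If $h_j=0$, then $m(E_j)<\zeta$. If $u_j$ is the leaf $j$, then $m(E_j\cap\{j\})<\delta$, since a job of weight at least $\delta$ is a block. In the remaining case, let $u'$ be the child of $u_j$ above $j$ and $u''$ the other child. The choice of $u_j$ gives $m(E_j\cap V_{u'})<2\zeta$. By (B3), $E_j$ misses $Y_{u''}$, so $m(E_j\cap V_{u''})<w\delta$. The sum is less than $5w\delta$.

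The last two properties rest on the following observation.
\begin{quote}
$(*)$ Suppose that two jobs have the same pair $(W,h)$, lie in the same class of a node $x$, and have anchors that are ancestors of $x$. Then they are in the same group.
\end{quote}
Indeed, their sets $E_j\setminus V_u$ coincide for every ancestor $u$ of $x$.

For (G3), the jobs of $A$ have at most $2^{1/\delta}(1+1/\zeta)$ pairs $(W,h)$, by (B1). A pair with $h=0$ gives one group. Fix a pair with $h\ge1$, and choose one job of $A$ in each group with this pair that meets $A$. A chosen job has $m(E_j\cap V_{u_j})\ge\zeta$, hence $m(E_j\cap Y_{u_j})\ge w\delta$ by (B2). If $y\in E_j\cap Y_{u_j}$, the home of the block of $y$ lies on the path from $j$ to $u_j$. By $(*)$, a given $y$ therefore belongs to at most $w$ of these sets. They are all contained in $N[A]$, so at most $1/\delta$ jobs were chosen.

For (G4), let a group contain $j\in V_v$ and $j'\notin V_v$. Its anchor is an ancestor of $v$. By $(*)$, the group is determined by $(W_j,h_j)$ and the class of $j$ at $v$. By~\eqref{eq:interface}, $W_j=W_{j'}$ is contained in $\Gamma_v(\{j,j'\})$, which is one of at most $4^w$ sets and has weight at most $2$. So there are at most $4^w2^{2/\delta}(1+1/\zeta)w$ such groups.\qed
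\end{proof}

For a set $Z$ of groups, let $B_Z=\bigcup_{g\in Z}B_g$. If all jobs of a set $A\subseteq V_u$ belong to groups of $Z$, then
\begin{equation}\label{eq:upper}
m\bigl(N[A]\setminus(B_Z\cup Y_u)\bigr)\le5w^2\delta+w\delta\le\gamma^2/4 .
\end{equation}
The part outside $V_u$ is bounded by applying (G1) to one job of $A$ per label, and the part inside $V_u$ is bounded by (B2).

\subsection{Cutting the Schedule into Fragments}
We fix the remaining constants in this order:
\[
K=\frac{2^{c+1}}{\gamma^3},\quad Q_0=4^w2^cK,\quad \xi=\frac{\gamma^2}{8Q_0},\quad s=c+1+\frac3\xi,\quad \sigma=\frac{\gamma}{2ws}.
\]

\subsubsection*{Cores.}
Each machine $l$ gets a \emph{core} $D_l\subseteq J_l$. Start with one job of $J_l$ from each group that $J_l$ meets. As long as some $j\in J_l$ has $m(N[j]\setminus N[D_l])>\sigma/(|D_l|+1)$, add it to $D_l$. The initial size is at most $c$ and the gains sum to at most $1$. Hence $\sigma\sum_{i=c+1}^{|D_l|}1/i\le1$, and $|D_l|\le(c+1)e^{1/\sigma}$. Put $H_l=N[D_l]$. Since an interface is covered by $2w$ neighborhoods, every node $v$ satisfies
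\begin{equation}\label{eq:core}
m(\Gamma_v(J_l)\setminus H_l)\le\frac{\gamma}{s(|D_l|+1)}.
\end{equation}

\subsubsection*{Fragments.}
Let $Z_l(v)$ be the set of groups $g$ such that $J_l\cap g$ crosses $v$. A node $v$ is a \emph{cut of $l$} if it is the root, or if at least $K$ machines have the same pair $(\Gamma_v(J_l),Z_l(v))$ as $l$. By (G4) there are at most $4^w2^c$ pairs at $v$, so $v$ is a cut of all but at most $Q_0$ machines.

For a cut $v$ of $l$, take the jobs of $J_l$ whose lowest ancestor among the cuts of $l$ is $v$. If this set is nonempty, it is a \emph{fragment} of $l$ with \emph{top} $v$. Of two fragments of the same machine, one is disjoint from $V_v$, where $v$ is the top of the other.

A fragment \emph{passes} a node $u$ if it meets $V_u$ and its top is a proper ancestor of $u$. In that case $u$ is not a cut of its machine, and no other fragment of that machine passes $u$. Hence at most $Q_0$ fragments pass any node. It follows that at most $2Q_0$ fragments have any given top.

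For a fragment $F$ of $l$ with top $v$, define
\[
\own(F)=N[F]\setminus(H_l\cup\Gamma_v(J_l)),\qquad o(F)=m(\own(F)),\qquad a(F)=p(F)+o(F).
\]
By~\eqref{eq:interface}, the sets $\own(F)$ of one machine are disjoint. Thus
\begin{equation}\label{eq:own}
m(H_l)+\sum_{F\text{ of }l}o(F)\le1\qquad\text{and}\qquad\sum_{F\text{ of }l}a(F)\le2 .
\end{equation}
Let $\loc(F)$ be the set of those $y\in N[F]$ that lie in a block whose home is on the path from some job of $F$ to $v$. Such paths are disjoint for different fragments of $l$, and so are the sets $\loc(F)$.

A fragment $F$ of $l$ with top $v$ is \emph{private} if at least one of the following holds.
\begin{enumerate}
\item The node $v$ is the root, or $F$ meets $D_l$.
\item We have $a(F)+m(\loc(F))>\xi$.
\item The fragment $F$ meets a group $g\notin Z_l(v)$.
\item For some $j\in D_l$, the node $v$ immediately follows a cut $v'$ in the sequence of cuts of $l$ on the path from $j$ to the root, and $Z_l(v)\not\subseteq Z_l(v')$.
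\end{enumerate}
The other fragments are \emph{public}, and the \emph{signature} of such a fragment is $Z_l(v)$. Private fragments will stay on their machines, and public ones will be redistributed.

For a set $Z$ of groups, let $L_Z$ be the set of machines $l$ such that $J_l$ meets every group of $Z$. By the choice of the cores, $B_Z\subseteq H_l$ for all $l\in L_Z$. Let $\Pi_Z$ be the set of those $y$ that lie in $N[J_l]$ for at least $K$ machines $l\in L_Z$. Double counting gives
\begin{equation}\label{eq:popular}
m(\Pi_Z)\le|L_Z|/K .
\end{equation}

\begin{lemma}\label{lem:frag}
Machine $l$ has at most $s(|D_l|+1)$ private fragments. If $F$ is a public fragment of $l$ with signature $Z$, then $l\in L_Z$, $|L_Z|\ge K$ and $N[F]\subseteq\own(F)\cup\Pi_Z$.
\end{lemma}
\begin{proof}
Condition 1 holds for at most $|D_l|+1$ fragments, and condition 2 for at most $3/\xi$. In condition 3 we have $J_l\cap g\subseteq V_v$. For a given $g$, this can hold for only one fragment meeting $g$, so condition 3 holds for at most $c$ fragments. For $j\in D_l$ and a group $g$, the ancestors of $j$ crossed by $J_l\cap g$ are consecutive. So $g\in Z_l(v)\setminus Z_l(v')$ for at most one pair of successive cuts above $j$, and condition 4 holds for at most $c|D_l|$ fragments. The four bounds sum to at most $s(|D_l|+1)$.

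Let $F$ be public with top $v$ and signature $Z$. Clearly $l\in L_Z$. Let $u$ be any cut of $l$, other than the root, with $Z\subseteq Z_l(u)$. The machines having the same pair as $l$ at $u$ belong to $L_Z$ and store $\Gamma_u(J_l)$. Hence $|L_Z|\ge K$ and $\Gamma_u(J_l)\subseteq\Pi_Z$. This applies in particular to $u=v$.

It remains to consider $y\in N[F]\cap N[j]$ with $j\in D_l$. If $j\notin V_v$, then $y\in\Gamma_v(J_l)$ by~\eqref{eq:interface}. Otherwise, as $j\notin F$, there is a highest cut $v'$ of $l$ strictly below $v$ on the path from $j$ to $v$. The fragment $F$ misses $V_{v'}$, so $y\in\Gamma_{v'}(J_l)$. Condition 4 fails, so we may take $u=v'$ above, and $y\in\Pi_Z$.\qed
\end{proof}

\subsection{Forming the Bundles}
Each private fragment is a bundle by itself. To each public fragment $F$ we give an index $i\in\{0,\dots,1/\gamma-1\}$ such that
\begin{equation}\label{eq:dir}
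i\gamma\,a(F)\le p(F)\le(i+1)\gamma\,a(F).
\end{equation}
The \emph{pool} $(Z,i)$ consists of the public fragments, of all machines, with signature $Z$ and index $i$. We ignore empty pools.

For a union $P$ of fragments of the pool $(Z,i)$, define $a(P)$ and $o(P)$ by summing over these fragments. Let $\sh(P)=(N[P]\cap\Pi_Z)\setminus B_Z$ and $e(P)=m(\sh(P))$. By Lemma~\ref{lem:frag},
\begin{equation}\label{eq:cost}
m(N[P]\setminus H_l)\le o(P)+e(P)\qquad\text{for every }l\in L_Z .
\end{equation}
The \emph{size} of $P$ is $a(P)+e(P)$. It is subadditive.

Each pool is processed separately, visiting the nodes bottom-up. At a node $u$, we unite the sets handed up by its children with the fragments of the pool whose top is $u$. If this union has size at least $\gamma$, or if it is nonempty and $u$ is the root, it becomes a bundle and nothing is handed up. Otherwise it is handed up to the parent of $u$.

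\begin{lemma}\label{lem:pool}
Let $P_1,\dots,P_t$ be the bundles of the pool $(Z,i)$, and put
\[
\hat a=\sum_ra(P_r),\qquad \hat e=\sum_re(P_r),\qquad \omega=\hat a+\frac{2|L_Z|}{\gamma K}.
\]
Then every $P_r$ has size at most $3\gamma$, $\hat e\le\gamma\omega$, and $t\le3\omega/\gamma$.
\end{lemma}
\begin{proof}
All jobs of the pool lie in groups of $Z$, since condition 3 fails. By (G2), a fragment $F$ of the pool with top $v$ therefore satisfies
\begin{equation}\label{eq:loc}
\sh(F)\cap Y_v\subseteq\loc(F).
\end{equation}
By~\eqref{eq:upper}, \eqref{eq:loc} and the failure of condition 2, the union of the fragments with top $u$ has size at most $2Q_0\xi+\gamma^2/4\le\gamma$. Each child of $u$ hands up a set of size less than $\gamma$. This proves the first claim.

Number the bundles in order of creation, and let $P_r$ be created at $u$. We bound the weight of those $y\in\sh(P_r)$ that also lie in $\sh(F)$ for a fragment $F$ of a later bundle. Those outside $Y_u$ weigh at most $\gamma^2/4$, by~\eqref{eq:upper}. If $y\in Y_u$, then $F$ meets $V_u$ by (G2). The top of $F$ is not in $T_u$, because all fragments with top in $T_u$ belong to $P_1,\dots,P_r$. So $F$ passes $u$, and $y\in\loc(F)$ by~\eqref{eq:loc}. These $y$ weigh at most $Q_0\xi\le\gamma^2/4$ in total.

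Now charge the last occurrence of each $y$ in the sets $\sh(P_r)$ to $\Pi_Z$, and bound its earlier occurrences as above. All bundles but the last have size at least $\gamma$, so $(t-1)\gamma\le\hat a+\hat e$. With~\eqref{eq:popular} we get
\[
\hat e\le m(\Pi_Z)+(t-1)\frac{\gamma^2}{2}\le\frac{|L_Z|}{K}+\frac\gamma2(\hat a+\hat e).
\]
Hence $\hat e\le2|L_Z|/K+\gamma\hat a=\gamma\omega$. Finally $\omega\ge1$ by Lemma~\ref{lem:frag}, so $t\le1+(\hat a+\hat e)/\gamma\le3\omega/\gamma$.\qed
\end{proof}

\begin{lemma}\label{lem:cross}
Each node $u$ is crossed by at most $Q=Q_0+2^c/\gamma$ bundles.
\end{lemma}
\begin{proof}
At most $Q_0$ bundles contain a fragment passing $u$. Any other bundle crossing $u$ comes from a pool $(Z,i)$, and contains fragments with tops $v\in T_u$ and $v'\notin T_u$. It then contains the whole set handed up by $u$, so each pool has at most one such bundle. Every group $g\in Z$ crosses both $v$ and $v'$. As it crosses $v$, it meets $V_u$. As it crosses $v'$, it meets $J\setminus V_u$, whether $v'$ is an ancestor of $u$ or is incomparable with $u$. By (G4) there are thus at most $2^c$ possible sets $Z$, each with $1/\gamma$ indices.\qed
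\end{proof}

\subsection{Assigning the Bundles}
We assign the bundles of the pools fractionally and then round, using the argument of Beck and Fiala~\cite{BF} in the following form.

\begin{lemma}\label{lem:round}
Let items with vectors in $[0,1]^3$ be assigned fractionally to machines. There is an integral assignment, within the support of the fractional one, in which each coordinate of the total of each machine is larger by at most $6$.
\end{lemma}
\begin{proof}
Suppose that $\nu>0$ variables lie strictly between $0$ and $1$, and freeze the others. Each item that has such a variable has at least two, so there are at most $\nu/2$ such items. Fewer than $\nu/6$ machines have more than six such variables. Preserving the sums of these items and the totals of these machines imposes fewer than $\nu$ homogeneous linear equations. Move along a nonzero solution until another variable becomes integral, and repeat. The total of a machine changes only once it has at most six unfrozen variables.\qed
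\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:struct}.}
Consider a pool $(Z,i)$, with the notation of Lemma~\ref{lem:pool}. For $l\in L_Z$, let $F_l$ be the union of the fragments of $l$ in this pool, and put $b=2/(\gamma K)$. Give to machine $l$ the fraction $x_l=(a(F_l)+b)/\omega$ of every bundle of the pool. These fractions sum to $1$.

By~\eqref{eq:dir}, the pool has total time at most $(i+1)\gamma\omega$, and $\sum_ro(P_r)\le(1-i\gamma)\omega$. Using Lemma~\ref{lem:pool}, and then~\eqref{eq:dir} for the fragments in $F_l$, we obtain
\begin{align*}
x_l\sum_rp(P_r)&\le(a(F_l)+b)(i+1)\gamma\le p(F_l)+\gamma a(F_l)+b,\\
x_l\sum_r\bigl(o(P_r)+e(P_r)\bigr)&\le(a(F_l)+b)(1-i\gamma+\gamma)\le o(F_l)+2\gamma a(F_l)+2b,\\
x_l\,t&\le3(a(F_l)+b)/\gamma .
\end{align*}
Fix $l$ and sum over the pools with $l\in L_Z$. By (G3) there are at most $2^c/\gamma$ of them, so the terms $b$ sum to at most $\gamma$. The terms $a(F_l)$ sum to at most $2$, by~\eqref{eq:own}. Let $p^{\rm pub}$ and $o^{\rm pub}$ be the sums of $p$ and $o$ over the public fragments of $l$. Then the three fractional totals of $l$ are at most $p^{\rm pub}+3\gamma$, $o^{\rm pub}+6\gamma$ and $9/\gamma$.

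Apply Lemma~\ref{lem:round} to the bundles of all pools together, with the vectors
\[
\Bigl(\frac{p(P)}{3\gamma},\ \frac{o(P)+e(P)}{3\gamma},\ 1\Bigr).
\]
The totals become at most $p^{\rm pub}+21\gamma$, $o^{\rm pub}+24\gamma$ and $9/\gamma+6$. Let $J'_l$ consist of the private fragments of $l$ and of the bundles assigned to $l$. Then $p(J'_l)\le1+21\gamma$.

By~\eqref{eq:core} and Lemma~\ref{lem:frag}, the interfaces at the tops of the private fragments have total weight at most $\gamma$ outside $H_l$. With~\eqref{eq:cost} and~\eqref{eq:own}, this yields
\[
m(N[J_l'])\le m(H_l)+\sum_{F\text{ private, of }l}o(F)+\gamma+o^{\rm pub}+24\gamma\le1+25\gamma=1+\eps .
\]
Machine $l$ has at most $s((c+1)e^{1/\sigma}+1)+9/\gamma+6$ bundles, and we take for $R$ an integer above this bound. Lemma~\ref{lem:cross} provides $Q$.\qed

\section{Trimming the State Space for Many Machines}\label{sec:trim}
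We can now state the main result.

\begin{theorem}\label{th:main}
There is an algorithm that, given $\eps>0$ and a feasible instance with any number of machines, of at most $\tau$ types, whose graph has clique-width at most $q$, returns a schedule of makespan at most $(1+\eps)C^*$ in which each machine $l$ uses memory at most $(1+\eps)M_l$. It runs in time $|I|^{f(q,\tau,\eps)}$ for a computable function $f$.
\end{theorem}

The algorithm describes exactly the few machines with an unfinished bundle, and describes the others coarsely. A coarse description must not deteriorate along a stretch of the tree in which the machine receives no job. We begin by constructing such descriptions.

\subsection{Proximity Between Sets of Jobs}
Fix a machine type and its scaled weights, and let $\eta=\eps/(2R)$. A set is \emph{admissible} if its load is at most $2$, and a class $X$ is \emph{light} if $m(X)\le2$. Two sets $A,A'\subseteq V_v$ are \emph{$d$-close at $v$} if they have the same labels, $|p(A)-p(A')|\le d$, and
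\[
|m(N[A]\setminus U)-m(N[A']\setminus U)|\le d
\]
for every union $U$ of light classes of $v$. Taking $U=\emptyset$ shows that their loads differ by at most $d$. Closeness satisfies the triangle inequality.

\begin{lemma}\label{lem:join}
Let $v$ have children $v_1,v_2$. For $i=1,2$, let $A_i$ be admissible and $d_i$-close to $A_i'$ at $v_i$. Then $A_1\cup A_2$ and $A_1'\cup A_2'$ are $(d_1+d_2)$-close at $v$.
\end{lemma}
\begin{proof}
The conditions on labels and times are immediate, and the two neighborhoods agree outside $V_v$. Let $U$ be a union of light classes of $v$, and let $X=N[A_2]\cap V_{v_1}=N[A_2']\cap V_{v_1}$. As $A_2$ is admissible, $U_1=X\cup(U\cap V_{v_1})$ is a union of light classes of $v_1$. The part of $N[A_1\cup A_2]\setminus U$ inside $V_{v_1}$ is the disjoint union of $X\setminus U$ and $(N[A_1]\cap V_{v_1})\setminus U_1$. The same holds for the primed sets. Since $N[A_1]$ and $N[A_1']$ agree outside $V_{v_1}$, the two weights differ by at most $d_1$. In the same way, the parts inside $V_{v_2}$ differ in weight by at most $d_2$.\qed
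\end{proof}

The \emph{exact key} of an admissible set $A\subseteq V_v$ consists of its labels, $p(A)$, and the values $m(N[A]\cap X)$ for all classes $X$ of $v$. There are at most $2^w(2n/\eps+1)^{w+1}$ exact keys at $v$, and sets with the same exact key are $0$-close.

For the coarse description we build new blocks, this time with $\delta=\eta/(2w)$. A block is \emph{relevant at $v$} if it meets $V_v\setminus Y_v$, or if it lies in $Y_v$ and in a light class of $v$. By (B1) and (B2), at most $\rho=w+2w/\delta$ blocks are relevant at $v$. The \emph{coarse key} of $A$ at $v$ consists of its labels and of the numbers
\[
p(A),\qquad m(N[A]),\qquad m(N[A]\cap\beta)\ \text{ for each relevant block }\beta,
\]
each rounded down to a multiple of $\theta=\eta/(2\rho+2)$. The number of coarse keys at $v$ is bounded by a constant $\kappa$ that depends only on $w$ and $\eps$.

\begin{lemma}\label{lem:key}
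If admissible sets $A,A'\subseteq V_v$ have the same coarse key at $v$, then they are $\eta$-close at $v$, and they have the same coarse key at the parent of $v$.
\end{lemma}
\begin{proof}
For a union $U$ of light classes of $v$,
\[
m(N[A]\setminus U)=m(N[A])-\sum_{\beta\subseteq U\cap Y_v}m(N[A]\cap\beta)-m\bigl(N[A]\cap(U\setminus Y_v)\bigr).
\]
The blocks in the sum are relevant, and the last term lies in $[0,w\delta]$. So the values for $A$ and $A'$ differ by at most $(\rho+1)\theta+w\delta=\eta$. Their times differ by at most $\theta$.

For the second claim only the blocks need attention. Let $\beta$ be relevant at the parent of $v$. If $\beta$ misses $V_v$, then $N[A]\cap\beta=N[A']\cap\beta$, since the labels agree. If $\beta$ meets $V_v\setminus Y_v$, it is relevant at $v$. Otherwise $\beta\subseteq Y_v$. Then $\beta$ lies in a light class of the parent, hence in a light class of $v$, and it is again relevant at $v$. In every case the rounded values agree.\qed
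\end{proof}

\subsection{The Dynamic Programming Algorithm}
An \emph{entry} at a node $v$ is a partition $(A_1,\dots,A_k)$ of $V_v$, with each $A_l$ admissible for machine $l$, together with a set of at most $\tau Q$ \emph{marked} machines. The \emph{description} of a machine consists of its type, whether it is marked, and a key of $A_l$. This key is the exact one if the machine is marked, and the coarse one otherwise. The \emph{state} of an entry is the multiset of its $k$ descriptions. We visit the nodes bottom-up, generate entries as follows, and keep one entry for each state that occurs.

\smallskip\noindent\textbf{Leaf.} We generate all entries.

\smallskip\noindent\textbf{Internal node.} Take a kept entry at each child. A \emph{pairing} is a bijection between the machines of these two entries that preserves types. Its \emph{matrix} records, for each pair of descriptions, how many pairs of machines have them. For every possible matrix, we choose one pairing with that matrix and unite the job sets of paired machines. If all unions are admissible, we generate the resulting partition with every choice of at most $\tau Q$ marks.

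\smallskip
At the root, we return a kept entry with all loads at most $1+2\eps$ if there is one. Otherwise we fail.

\subsection{Algorithm Correctness}
Suppose that some schedule has all loads at most $1$. Apply Proposition~\ref{prop:struct} separately to the machines of each type. This gives a schedule $(J_1,\dots,J_k)$ with loads at most $1+\eps$ and at most $R$ bundles per machine. Call $l$ \emph{open at $v$} if one of its bundles crosses $v$. At most $\tau Q$ machines are open at each node.

Let $r_l(v)$ be the number of distinct nonempty sets $J_l\cap V_x$, where $x$ ranges over the nodes of $T_v$ at which $l$ is not open. These sets are unions of bundles of $l$, and any two are nested or disjoint. Hence $r_l(v)\le2R$.

A set $A\subseteq V_v$ is \emph{good for $(l,v)$} if it has the following two properties.
\begin{description}
\item[(I1)] It is $r_l(v)\eta$-close to $J_l\cap V_v$ at $v$.
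\item[(I2)] If $l$ is not open at $v$ and $J_l\cap V_v\ne\emptyset$, then $A$ has the same coarse key at $v$ as some admissible set $A^*\subseteq V_v$ that is $(r_l(v)-1)\eta$-close to $J_l\cap V_v$.
\end{description}
By (I1), a good set has load at most $1+\eps+2R\eta=1+2\eps$, so it is admissible.

A good set stays good when it is replaced by an admissible set with the same key, provided that we use the exact key if $l$ is open at $v$ and the coarse key otherwise. For an open machine, this is because the two sets are $0$-close. If $J_l\cap V_v=\emptyset$, both sets have no labels and are empty. In the remaining case (I2) is preserved, and (I2) implies (I1) by Lemma~\ref{lem:key}.

We prove the following invariant: \emph{at each node $v$ there is a kept entry in which, after renumbering machines within types, the marked machines are those open at $v$, and each $A_l$ is good for $(l,v)$.} By the previous paragraph, it suffices to show that such an entry is generated.

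\subsubsection*{Initialization.} At a leaf, take $A_l=J_l\cap V_v$ and mark the open machines. When (I2) applies, $r_l(v)=1$ and we take $A^*=A_l$.

\subsubsection*{Maintenance.} Let $v$ have children $v_1,v_2$, and take their entries given by the invariant. Pairing equally numbered machines defines a matrix, and the algorithm uses some pairing with this matrix. Number the pairs that it uses so that pair $l$ has the two descriptions of machine $l$. By the replacement property, the two sets $A^1_l,A^2_l$ of pair $l$ are good for $(l,v_1)$ and $(l,v_2)$.

Their union $A_l$ satisfies (I1) by Lemma~\ref{lem:join}, since $r_l(v_1)+r_l(v_2)\le r_l(v)$. Suppose that (I2) applies at $v$. There are two cases.
\begin{itemize}
\item The set $J_l$ meets both $V_{v_1}$ and $V_{v_2}$. Then $r_l(v)=r_l(v_1)+r_l(v_2)+1$, and we take $A^*=A_l$.
\item The set $J_l$ misses one of them, say $V_{v_2}$. Then $A_l=A_l^1$, machine $l$ is not open at $v_1$, and $r_l(v)=r_l(v_1)$. Take the set $A^*$ given by (I2) at $v_1$. By Lemma~\ref{lem:key}, it has the same coarse key as $A_l$ at $v$. By Lemma~\ref{lem:join}, with empty sets at $v_2$, it is $(r_l(v)-1)\eta$-close to $J_l\cap V_v$ at $v$.
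\end{itemize}
All unions are thus good, and the algorithm generates this partition with the open machines marked.

\subsubsection*{Termination.} At the root, the entry given by the invariant is a schedule with all loads at most $1+2\eps$. So the algorithm is a test in the sense of Section~\ref{sec:def}.

\subsection{Algorithm Complexity}
A state is specified by the number of unmarked machines with each description and by the list of marked descriptions. A node therefore has at most
\[
(k+1)^{\tau\kappa}\bigl(1+\tau2^w(2n/\eps+1)^{w+1}\bigr)^{\tau Q}
\]
states. An entry has at most $\tau(\kappa+Q)$ distinct descriptions, so for two entries there are at most $(k+1)^{\tau^2(\kappa+Q)^2}$ candidate matrices. A candidate comes from a pairing exactly when it respects types and has the right row and column sums, and a pairing is then immediate to construct. There are at most $(k+1)^{\tau Q}$ choices of marks, and keys are computed from the stored sets in polynomial time. As $T$ has $2n-1$ nodes and $w,\kappa,Q$ are bounded in terms of $q$ and $\eps$, Theorem~\ref{th:main} is proved.\qed

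\smallskip
The theorem also gives a bi-PTAS on graphs of bounded clique-width when processing times do not depend on the machine and all capacities are within a constant factor of each other. Rounding the capacities up to powers of $1+\eps$ then leaves a constant number of types.

\section{Hardness of the Remaining Cases}\label{sec:hard}
In this section $k$ is part of the input, weights are unscaled, and processing times do not depend on the machine. Both reductions use bipartite graphs. On one side are \emph{tasks}, of time $1$ and weight $0$. On the other are \emph{data jobs}, of time $0$, each adjacent to some task. A data job placed with an adjacent task costs nothing more, so it is enough to describe where the tasks go.

\begin{theorem}\label{th:cap}
Unless {\rm P${}={}$NP}, with arbitrary capacities there is no $(\alpha,\alpha')$-approximation with $\alpha<3/2$ and $\alpha'<11/10$, even on graphs of tree-width two.
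\end{theorem}
\begin{proof}
We reduce from positive \textsc{1-in-3 Sat}, which is NP-complete~\cite{GJ}. There are $\nu$ variables and $r$ clauses, each a set of three variables, and each clause must contain exactly one true variable.

For each variable, create a cycle consisting of two paths $a_0,\dots,a_{2r+1}$ and $b_0,\dots,b_{2r+1}$ with $a_0=b_0$ and $a_{2r+1}=b_{2r+1}$. Give $a_i$ and $b_i$ the \emph{height} $h=2i$, except that $h(a_{2t})=4t+1$ if the variable belongs to clause $t$. The edges $a_ia_{i+1}$ and $b_ib_{i+1}$ have \emph{rank} $i$. The \emph{value} of an edge is the sum of the heights of its ends, so an edge of rank $i$ has value $4i+2$ or $4i+3$.

The cycle has two perfect matchings, each with one edge of every rank. We identify ``true'' with the one that contains $a_ia_{i+1}$ for odd $i$. In the chosen matching, the edge of rank $2t-1$ has odd value exactly when the variable is in clause $t$ and is true. The edge of rank $2t$ has odd value exactly when the variable is in clause $t$ and is false.

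For each rank $i\in\{0,\dots,2r\}$ create $\nu$ machines, each with a \emph{target} equal to $4i+2$ or $4i+3$. The number of targets $4i+3$ is zero for $i=0$, one for odd $i$, and two for even $i>0$. The formula is then satisfiable if and only if the cycles have a perfect matching whose multiset of values is the multiset of targets. The sum of all targets and the sum of all heights are both equal to $\nu\sum_{i=0}^{2r}(4i+2)+3r$.

Let $\lambda=11/10$. The vertices of the cycles are the tasks. Subdivide each edge $xy$ by a data job of weight
\[
\lambda^{2h(x)}+\lambda^{2h(y)}-2\lambda^{h(x)+h(y)-1}.
\]
With $d=h(y)-h(x)\in[-3,3]$, this weight divided by $\lambda^{2h(x)}$ equals $(\lambda^d-1)^2+2\lambda^{d-1}(\lambda-1)$, which lies in $(0,1/2)$. We can therefore attach to each task $x$ a pendant data job of positive weight so that $m(N[x])=\lambda^{2h(x)}$. A machine with target $z$ gets capacity $2\lambda^{z-1}$. Multiplying by a common power of $10$ turns all weights and capacities into integers of polynomial length. The graph has tree-width two.

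Two tasks $x,y$ that are consecutive on a cycle need memory exactly $2\lambda^{h(x)+h(y)-1}$. Any other two need $\lambda^{2h(x)}+\lambda^{2h(y)}\ge2\lambda^{h(x)+h(y)}$. A satisfying assignment thus gives a feasible schedule of makespan $2$.

Conversely, take a schedule of makespan less than $3$ in which every machine uses less than $\lambda$ times its capacity. There are $2k$ tasks, so each machine has exactly two. If $x,y$ are on a machine with target $z$, then $h(x)+h(y)\le z$, and the inequality is strict unless they are consecutive. Since heights and targets have the same sum, equality holds on every machine. The pairs form a perfect matching with the required values, and the formula is satisfiable. Checking the output of the approximation algorithm would therefore decide satisfiability.\qed
\end{proof}

\begin{theorem}\label{th:planar}
Unless {\rm P${}={}$NP}, there is no $(\alpha,\alpha')$-approximation with $\alpha<4/3$ and $\alpha'<8/7$ on planar graphs of maximum degree three, even for machines of a single type.
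\end{theorem}
\begin{proof}
It is NP-hard to decide whether a planar graph of maximum degree three on $3k$ vertices can be partitioned into connected triples, even if it is a grid graph~\cite{vB}. Let the vertices of such a graph be the tasks. Subdivide each edge by a data job, and attach pendant data jobs until every task has degree three. All data jobs have weight $1$, and there are $k$ machines of capacity $7$.

Three tasks that span $t$ edges of the original graph need memory $9-t$, and they are connected exactly when $t\ge2$. So a partition into connected triples gives a feasible schedule of makespan $3$. Conversely, a schedule of makespan less than $4$ that uses memory less than $8$ on each machine gives such a partition.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}
On graphs of bounded clique-width, scheduling with memory constraints has a bi-PTAS for any number of machines of a constant number of types, and a bi-FPTAS for a constant number of machines. With arbitrarily many machines, and unless P${}={}$NP, the bi-PTAS extends neither to arbitrary capacities nor to planar graphs.

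The exponent in Theorem~\ref{th:main} is a tower of exponentials, of constant height, in $w$ and $1/\eps$, so the algorithm is not practical. We do not know whether a running time of the form $f(q,\tau,\eps)\,|I|^{O(1)}$ is possible. It would also be useful to determine the best constant factors attainable in the two settings of Section~\ref{sec:hard}.

\end{document}
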